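# Deciding Equivalence of Accumulating Loop Schemas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a decision procedure for the equivalence of program schemas built from nested counted loops and uninterpreted statements. Loop bounds are polynomials with natural coefficients. Parameters and linearly bounded indices may also occur in Presburger guards and in affine array subscripts. The schemas must be *accumulating*: arrays are updated in place by dedicated symbols and are part of the output, each scalar is updated in place or is local to an iteration, and branching on data is loop-invariant. The two schemas need not resemble each other, and no simulation relation is supplied. The procedure also computes exactly the parameter values at which they are equivalent.

The procedure rests on a theorem about free groups. Given a nested product with polynomial bounds, whose factors may depend on the indices, the integer parameters at which it is trivial are the zeros of a computable polynomial.

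The same theorem eliminates mutually recursive symbols of fold type from equations with integer unknowns. This solves a case of unification modulo axiomatized symbols, a problem posed by Ciobâcă, Lucanu and Buruiană. We prove that our algorithms terminate, but we give no complexity bound.

## 1 Introduction

Compilers restructure loop nests by splitting, fusing, tiling and reordering them. Such a transformation should be correct whatever the loop body computes. Its correctness is therefore an equivalence between *program schemas*, in which the body is an unknown statement with a known read-set and write-set. Figure 1 shows two schemas. The statement `S(e)` stands for `x = f(x, e)`, with `f` uninterpreted.

```
for (i = 0; i < n; i++)          for (j = 0; j < m; j++)
  for (j = 0; j < m; j++)          for (i = 0; i < n; i++)
    S(i*m + j);                      S(j*n + i);
```
**Fig. 1.** Two ways of cutting one computation into rows.

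We consider two settings.

*Setting 1.* As written, both schemas execute `S(0)`, …, `S(n*m - 1)`. They are equivalent for all natural $n,m$, although their outer loops are not synchronized.

*Setting 2.* Replace the argument on the right by `i*m + j`. The schemas are now equivalent exactly when $n(n-1)m(m-1)=0$.

Ciobâcă, Lucanu and Buruiană [6] prove such equivalences by simulation in a logically constrained term rewriting system (LCTRS). The user supplies the simulation. For loop interchange, loop flattening and one form of tiling, a variable must be bounded because of non-linear arithmetic. They suggest that their checker could be automated. They also isolate the problem of *unification modulo axiomatized symbols*, where a symbol may stand for an iterated operator such as $\prod$, and they treat it by heuristics.

The automatic checkers that we know of [2,11,12,22] are incomplete, and there are reasons to doubt that a complete one exists. Equivalence of affine recurrences over arrays is undecidable [2]. Even in Figure 1, corresponding statements are related by the Diophantine equation $im+j=j'n+i'$. Indeed, it is undecidable whether two counted loops agree at *some* parameter value.

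*Our solution.* We show that agreement at *all* parameter values is nevertheless decidable for accumulating schemas. A variable that is updated in place holds a term that grows along one branch. Read along this branch, a loop nest is a nested noncommutative product. We interpret the product in a free group and prove that Setting 2 is typical: two nested products are equal exactly on the zero set of a computable polynomial. Variables that read one another produce terms of exponential size, and we handle these by an ascending chain of ideals.

*Contributions.*

1. We compute, as a polynomial equation, the integer solutions of any identity between nested products with polynomial bounds in a free group (Theorem 1).
2. We solve unification modulo axiomatized symbols for mutually recursive folds with integer unknowns, on the arguments where the folds are defined (Theorem 2).
3. We decide equivalence of accumulating schemas, and we compute the weakest constraint on the parameters under which it holds (Theorem 3). There is no restriction on nesting depth.

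*Organization.* Section 2 introduces product expressions and Section 3 applies them to unification. Section 4 defines the schemas and Section 5 decides their equivalence. Section 6 discusses related work and Section 7 concludes. All proofs are in Appendix A.

## 2 Product Expressions

Let $\mathbb F$ be the free group on a finite alphabet.

**Definition 1 (Product Expressions).** Product expressions are given by
$$E ::= 1 \mid a \mid E\,E \mid E^{-1} \mid \textstyle\prod_{i<p}E,$$
where $a$ is a letter and the *bound* $p$ is an integer polynomial in variables other than $i$. The last construct is called a *loop*, and it binds $i$. The *depth* of an expression is the nesting depth of its loops.

When its free variables receive integer values, an expression denotes an element of $\mathbb F$. The value of $\prod_{i<p}B(i)$ is $f(p)$, where $f:\mathbb Z\to\mathbb F$ is determined by $f(0)=1$ and $f(k+1)=f(k)B(k)$. In particular, bounds may be negative.

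*Example 1.* We write $E^p$ for $\prod_{i<p}E$ when $i$ does not occur in $E$. For all integers $n$,
$$\prod_{i<n}a^iba^{-i}=(ba)^na^{-n}\qquad\text{and}\qquad\prod_{i<2n+1}a^{i-n}\,b^{i-n}\,a^{i-n}=1 .$$
The first loop collapses to a smaller depth. The second turns around in the middle and retraces its steps.

**Theorem 1 (Elimination of products).** *Given a product expression $E(x_1,\dots,x_m)$, one can compute a polynomial $p_E\in\mathbb Z[x_1,\dots,x_m]$ such that, for all $c\in\mathbb Z^m$, we have $E(c)=1$ iff $p_E(c)=0$.*

In particular, identities are decidable, since $E=1$ holds everywhere iff $p_E$ is the zero polynomial.

The proof gives the parameters nonstandard values. A loop then traces a line in the Cayley tree, and we show that two lines in normal form with an infinite overlap are aligned everywhere. This yields a normal form for whole expressions. Each step towards it is justified by polynomial equations in the parameters. By compactness finitely many systems of equations suffice, and a proof search finds them.

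## 3 Unification Modulo Fold Symbols

We consider ground terms over finitely many constructors and a constant $\langle n\rangle$ for each integer $n$.

**Definition 2 (Fold Systems).** A *fold system* is a finite set of symbols with integer arguments. Each symbol has a definition $\nu(x)=\ell\cdot W$, where:

1. $\ell$ is a constant, or $\langle p\rangle$ for an integer polynomial $p$;
2. $W$ is a product expression without inverses whose letters are *frames* $f(\square,\nu_1(p_1),\dots,\nu_s(p_s))$. Here $f$ is a constructor, the $\nu_j$ are symbols of the system, and the $p_j$ are tuples of integer polynomials in $x$ and the enclosing indices.

To evaluate $\nu(c)$, expand $W$ into a sequence of frames and evaluate the calls in them. Then, starting from $\ell$, put the current term into the hole of each frame in turn. We say that $\nu(c)$ is *defined* if this process terminates without meeting a negative bound.

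Each loop can be written as two constrained rewrite rules, so these symbols are axiomatized in the manner of [6].

*Example 2.* Take the tail to be the first argument of the list constructor. For $i\le n+1$, the symbol *reduce* of [6] is
$$\mathit{reduce}(i,n)=[\,]\cdot\textstyle\prod_{k<n-i+1}\mathit{cons}(\square,\mathit{item}(n-k)),\qquad \mathit{item}(m)=\langle m\rangle\cdot\mathit{plus}(\square).$$
Mutual recursion is allowed. The definitions
$$X(n)=x_0\cdot\textstyle\prod_{i<n}f(\square,Y(i)),\qquad Y(n)=y_0\cdot\prod_{i<n}g(\square,X(i+1))$$
give the exponentially large terms computed by $n$ rounds of `x = f(x,y); y = g(y,x)`.

**Theorem 2 (Elimination of fold symbols).** *Given symbols $\nu,\nu'$ of a fold system, one can compute an integer polynomial $p$ such that, whenever $\nu(c)$ and $\nu'(c')$ are defined, we have $\nu(c)=\nu'(c')$ iff $p(c,c')=0$.*

In [6], a unifier consists of a builtin constraint and a substitution. Thus the single pair $(p=0,\mathrm{id})$ is a complete set of unifiers of $\nu(x)$ and $\nu'(y)$ on their domains of definition.

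## 4 Loop Schemas

A schema has scalars $v$, arrays $A$, and integer variables ranging over $\mathbb N$. The integer variables are the *parameters* and the loop *indices*. The syntax is
$$\begin{aligned}
t ::={}& v\mid A[e]\mid\langle p\rangle\mid f(t,\dots,t)\\
P ::={}& \mathtt{skip}\mid v:=t\mid A[e]:=F(A[e],t,\dots,t)\mid P;P\mid \mathtt{for}\ i<q\ \mathtt{do}\ P\\
&\mid\mathtt{if}\ \phi\ \mathtt{then}\ P\ \mathtt{else}\ P\mid\mathtt{if}\ b(t)\ \mathtt{then}\ P\ \mathtt{else}\ P .
\end{aligned}$$
Here $p$ is an integer polynomial and $q$ is a polynomial with natural coefficients. The subscript $e$ is a tuple of integer affine forms, and the *guard* $\phi$ is a Presburger formula. The *test* $b(t)$ applies an uninterpreted predicate $b$.

Parameters are *linear*. An index is linear if its bound has degree at most one and mentions only linear variables. An assignment $v:=t$ is *in place* if the leftmost leaf of $t$ is $v$. A scalar is *local* to a loop if no iteration ever reads it before assigning it.

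**Definition 3 (Accumulating Schemas).** A schema is *accumulating* if:

1. guards and subscripts mention only linear variables;
2. the symbols $F$ come from a separate set of *update symbols*, used only at the head of array updates;
3. a test inside a loop mentions no index, and no scalar or array that is assigned in its outermost enclosing loop;
4. for each loop, every scalar is local to the loop or is assigned only in place in its body.

An *interpretation* chooses integer functions for the function symbols, a set of integers for $b$, and the initial contents of the scalars and arrays. The value of $\langle p\rangle$ is that of $p$. Every execution terminates.

**Definition 4 (Equivalence).** Fix a set of output scalars. Two schemas are *equivalent at* a tuple $c$ of parameter values if, under every interpretation, they end with the same output scalars and the same arrays.

*Example 3.* Consider an abstract statement $S$ whose write-set is included in its read-set. This inclusion is natural when $S$ is allowed, but not obliged, to change a location, since the new value then depends on the old one. We encode $S$ by copying its read-set into fresh scalars $\bar r$ and executing $x:=f_{S,x}(x,\bar r)$ for each $x$ in its write-set. Conditions 2 and 4 hold for every schema built from such statements.

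*Example 4.* The following stencil and its wavefront version are accumulating.

```
for t < T do for i < N do
  A[i] := F(A[i], A[i-1], A[i+1])

for w < 2T+N do for t < T do
  if 0 <= w-2t < N then
    A[w-2t] := F(A[w-2t], A[w-2t-1], A[w-2t+1])
```

As here, guards express affine lower bounds, as well as minima and constant strides.

## 5 Deciding Equivalence of Program Schemas

**Theorem 3 (Decidability of equivalence).** *Given two accumulating schemas, one can compute Presburger formulae $\phi_1,\dots,\phi_r$ and integer polynomials $p_1,\dots,p_r$ such that the schemas are equivalent at $c$ iff*
$$\bigwedge_{l=1}^{r}\big(\phi_l(c)\rightarrow p_l(c)=0\big).$$
*It is decidable whether they are equivalent at every $c$ that satisfies a given Presburger formula.*

The procedure first enumerates the outcomes of the tests. It then names each array value by its cell and by the number of updates that produced it, which reduces arrays to scalars. Next it splits loops until no guards remain. The result is a fold system, to which Theorem 2 applies.

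*Examples.* The three transformations for which [6] bounds a variable are accumulating once their loops are written as counted loops. So are fission and fusion, for which [6] needs a separate simulation per output. Loop unswitching uses condition 3, and loop-invariant code motion uses local scalars. Since the procedure is complete, it also refutes incorrect variants and describes the parameter values at which they fail.

Two natural strengthenings of the theorem are false.

**Proposition 1.** *It is undecidable whether two accumulating schemas are equivalent at some $c$. If guards may mention non-linear indices, it is also undecidable whether they are equivalent at every $c$.*

## 6 Related Work

• The questions studied here come from [6]. PEC [11] proves schematic optimizations by bisimulation and a reordering rule. CORK [12] is a semi-algorithm that replaces uninterpreted functions by polynomials and summarizes loops by recurrences. These tools accept programs outside our class and are practical, which our procedure is not.

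• Barthou, Feautrier and Redon [2] prove that equivalence of systems of affine recurrence equations is undecidable, and they give a semi-decision procedure. Verdoolaege, Janssens and Bruynooghe [22] check static affine programs by widening. Theorem 3 shows that completeness is possible for in-place updates of observable arrays. Naming values by versions is familiar from serializability theory [18], and removing guards by splitting loops is familiar from polyhedral code generation [19].

• With unrestricted tests on data, schema equivalence is undecidable [13]. The for-transducers of [3] also use nested loops. They have regular control over arbitrary input words and outputs of polynomial size, so they are incomparable with our schemas.

• Unification is decidable for terms with integer exponents [7] and for primal grammars [9]. Recursively defined term schemata are studied in [4]. For fold systems, solvability is undecidable by the proof of Proposition 1, but Theorem 2 still describes the solutions by one equation.

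• The closest precursor of Theorem 1 is Lyndon's theory of words with polynomial exponents [14]. It corresponds to loops whose factors do not depend on the index. Our proof uses the view of such words as infinite words [17], and of nonstandard free groups as trees [5]. Lemma 5 is an analogue of the theorem of Fine and Wilf [8]. The idea that relations between iterated operators come from telescoping is due to Karr [10] in the commutative case. We also use the Magnus embedding [15] and Robinson's way of obtaining uniform results by compactness [20]. Deciding equivalence through Hilbert's basis theorem follows [1,21].

## 7 Conclusion and Future Work

We have shown that equivalence of accumulating schemas is decidable. The axiomatized symbols that describe their loops can be eliminated in favour of polynomial equations.

We have not been able to remove condition 4. Our method does not cover loops that carry overwritten scalars between iterations, such as a loop with body $(x,y):=(f(x,y),x)$. We do not know whether equivalence remains decidable for them. We also have no complexity bound and no implementation, because the algorithm of Theorem 1 searches for a proof. Making Lemma 5 quantitative would be a first step towards a direct algorithm.

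## A Proofs

### A.1 Certified Identities

Magnus's theorem [15] states that $a\mapsto 1+X_a$ embeds $\mathbb F$ in the group of power series in noncommuting variables $X_a$ with rational coefficients and constant term $1$.

**Lemma 1.** *For every expression $E(x)$ there is a series $\hat E(x)$ with coefficients in $\mathbb Q[x]$ whose value at each integer tuple $c$ is the image of $E(c)$.*

*Proof.* We use induction on $E$. Only loops need comment. Solve $Y(0)=1$, $Y(k+1)=Y(k)\hat B(k)$ degree by degree. Each coefficient of $Y(k+1)-Y(k)$ is a polynomial determined by coefficients of $Y$ of lower degree, and it has a polynomial antidifference. Then substitute the bound for $k$. ∎

Thus $\hat E$ makes sense at rational points. Two such series that agree at infinitely many values of a variable agree at all its rational values.

Lemma 1, Magnus's theorem and the elementary properties of the Cayley tree are proved by induction on finite objects, and they are theorems of Peano arithmetic (PA). We prove the following statement.

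> **(H$_d$)** For each $E(x)$ of depth at most $d$ there is $p_E\in\mathbb Z[x]$ such that PA proves:
> (i) for integer $x$, if $E(x)=1$ then $p_E(x)=0$;
> (ii) for rational $x$, if $p_E(x)=0$ then $\hat E(x)=1$.

We prove H$_d$ and Lemmas 4–10 together, by induction on $d$. For $d=0$, the statement H$_0$ is clear, Lemmas 7–10 are the usual facts about reduced words, and Lemmas 4–6 are not needed. We fix $d\ge1$ and assume all these statements for smaller $d$.

Let $M$ be any $\omega$-saturated model of PA. Let $\mathbf Z$ be its ring of integers and $\mathbf F$ its group of coded reduced words. An element of $\mathbf Z$ is *finite* if it is standard. Expressions always have standard size, but the coefficients of their bounds, called their *parameters*, may now lie in $\mathbf Z$. An expression is *over* a ring $R\subseteq\mathbf Z$ if its parameters lie in $R$.

An element $k\in\mathbf Z$ is *generic* over a finite tuple $c$ if it is transcendental over $\mathbb Q(c)$. By saturation, every infinite definable set contains a generic element. Moreover, every infinite interval contains an infinite subinterval of generic elements.

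Put $R_c=\mathbb Q[c]\cap\mathbf Z$. An expression over $R_c$ is obtained by setting $x=c$ in an expression $E(x)$ with rational coefficients. We call an identity $E=E'$ over $R_c$ *certified* if there is $q\in\mathbb Z[x]$ such that
$$q(c)=0\quad\text{and}\quad \mathrm{PA}\vdash\forall x\in\mathbb Q^m\,\big(q(x)=0\rightarrow\hat E(x)=\hat E'(x)\big).$$
A sum of squares combines finitely many conditions into one. Hence this notion does not depend on how the elements of $R_c$ are written, and certified identities can be chained and multiplied. They are true in $\mathbf F$.

**Lemma 2.** *Let all expressions be over $R_c$.*

*(a) A true identity of depth $<d$ is certified. If it has extra variables and holds for all their values, then one $q$ certifies it for all their rational values. For any one of these variables, it suffices to know the identity at infinitely many values, or at one generic value.*

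*(b) Let $W(j)=\big(\prod_{i<\alpha+uj}B(i)\big)^{-1}\,g\,\prod_{i<\beta+vj}B'(i)$, with $u,v$ finite and $B,B'$ of depth $<d$. Suppose that $W(j)=D(j)$ for all $j$, with $D$ of depth $<d$. If this identity is certified at one $j\in R_c$, then it is certified at every $j\in R_c$.*

*Proof.* (a) H$_{d-1}$ gives a polynomial in the extra variables with coefficients in $\mathbb Q[c]$. Each hypothesis forces these coefficients to vanish. Take for $q$ a multiple of the sum of their squares.

(b) By the definition of loops, $W(j+1)=U(j)W(j)U'(j)$ with $U,U'$ of depth $<d$. The same recurrence is true of $D$, so it is certified by (a). Two series that satisfy this recurrence and agree at one point agree at infinitely many points, hence everywhere. This argument is a proof in PA. ∎

### A.2 Lines and Chains

We regard $\mathbf F$ as the vertex set of its Cayley tree and write $[x,y]$ for a geodesic. Let $G_e$ be the subgroup of values of expressions of depth at most $e$ over $\mathbf Z$. By convention, the only expression of depth $-1$ is $1$.

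**Lemma 3.** *The left cosets of $G_e$ are convex.*

*Proof.* We show that $[1,g]\subseteq G_e$, by induction on an expression for $g$. We have $[1,gh]\subseteq[1,g]\cup g[1,h]$ and $[1,g^{-1}]=g^{-1}[1,g]$. For a loop with partial products $f(k)$, each vertex of $[1,f(p)]$ lies in some $f(k)[1,B(k)]$. ∎

We call the left cosets of $G_{d-1}$ *classes*, and those of $G_{d-2}$ *fine classes*. We write $x\sim y$ if $x$ and $y$ are in the same class.

By convexity, the classes met by a geodesic between two classes do not depend on the chosen endpoints. Two classes other than $K$ lie in the same *direction* from $K$ if $K$ is not between them. As in any tree, a finite sequence of classes lies in order on a geodesic if consecutive members are distinct and each inner member has its two neighbours in different directions.

A *chain of rank $d$* is an expression $g_0L_1g_1\cdots L_mg_m$, where the $g_r$ have depth $<d$ and the $L_r$ are *syllables* of rank $d$. When a chain is read from some starting vertex, the endpoints of its syllables are its *marked vertices*. The classes reached after $g_0,\dots,g_m$ are its *corners*. In rank $0$, syllables are letters and inverse letters, corners are vertices, and *reduced* has its usual meaning. In rank $d\geq 1$ we use the following definitions.

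- A *body* is an expression $B(i)=L_1(i)g_1(i)\cdots L_m(i)g_m(i)$, with $m\ge1$, such that $B(k)L_1(k+1)$ is a reduced chain of rank $d-1$ whenever $k$ is generic over the parameters of $B$. We call $m$ its *speed*.
- A *syllable* is a loop $\prod_{i<p}B(i)$ where $B$ is a body.
- A *line* is a map $f(k)=x\prod_{i<k}B(i)$, where $B$ is a body and $x\in\mathbf F$. We write $f_p$ for $j\mapsto f(p+j)$.
- Lines $f,f'$ are *parallel* if there are finite nonzero $u,v$ such that $f(uj)\sim f'(vj)$ for all $j$. This is an equivalence relation.
- A syllable of a chain determines a line $f$ whose values $f(0),f(p)$ are its endpoints. A chain is *reduced* if consecutive corners are distinct and, for consecutive syllables with lines $f$ and $f'$, the lines $f_p$ and $f'$ are not parallel.

By Lemma 10 for $d-1$, it suffices to check the definition of a body at one generic $k$. In particular, $f_p$ is a line, and $B(ti)\cdots B(ti+t-1)$ is a body of speed $tm$. For generic $k$ and finite $s$, the expression $B(k-s)\cdots B(k+s)$ is a reduced chain of rank $d-1$. Its corners are fine classes.

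**Lemma 4.** *Let $f$ be a line, and let $z(k)$ be the median of $f(k-1),f(k),f(k+1)$. Then $z(k)\sim f(k)$, and for generic $k$ these two vertices lie in the same fine class. There is a finite set of bad integers such that, on any interval avoiding it, the $z(k)$ are distinct and lie in order on a geodesic. On such an interval, $f(k)\sim f(l)$ iff $k-l$ is finite.*

We call these intervals *straight*.

*Proof.* The median lies on $[f(k),f(k+1)]$, so $z(k)\sim f(k)$. Call $k$ bad unless $z(k)$ lies strictly between $z(k-1)$ and $z(k+1)$.

Let $k$ be generic. By Lemma 7(a) for $d-1$, the fine classes of $f(k-2),\dots,f(k+2)$ are distinct and lie in order on a geodesic. By convexity, $z(k-1),z(k),z(k+1)$ lie in the three middle ones. As $z(k)$ lies on $[f(k-1),f(k+1)]$, it lies on $[z(k-1),z(k+1)]$, so $k$ is not bad. The definable set of bad integers is therefore finite. Induction in $M$ gives the order on straight intervals.

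If $k-l$ is finite, then $f(k)\sim f(l)$. Suppose that $[k,l]$ is straight and infinite, and that $f(k)\sim f(l)$. By Lemma 9 for $d-1$, a reduced chain of rank $d-1$ leads from $z(k)$ to $z(l)$. Choose a generic $h$ in $[k,l]$ at infinite distance from both ends. By Lemma 7(b) for $d-1$, the fine class of $f(h+s)$ is a corner of this chain for every finite $s$. These classes are distinct, but the chain has finitely many corners. ∎

Let $\varepsilon=\pm1$. By Lemma 4, the classes of $f(\varepsilon j)$, for all sufficiently small infinite $j>0$, lie in one direction from the class of $f(0)$. We call this direction the *germ $\varepsilon$* of $f$. Parallel lines have a common germ. The next lemma gives a strong converse.

**Lemma 5 (Alignment).** *Let $f,f'$ be lines of speeds $m,m'$ whose bodies are over a ring $R$. Suppose that $f(0)\sim f'(0)$ and that the germ $\varepsilon$ of $f$ is the germ $\varepsilon'$ of $f'$. Put $u=\varepsilon m'/\gcd(m,m')$ and $v=\varepsilon' m/\gcd(m,m')$. Then there is $D(j)$ over $R$, of depth $<d$, such that $f'(vj)=f(uj)D(j)$ for all $j$.*

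*Proof.* We take $\varepsilon=\varepsilon'=1$. The other cases differ only in the direction in which the indices run. We may assume that $R$ is finitely generated.

Choose infinite straight intervals $I$ for $f$ and $I'$ for $f'$, both starting at a finite positive integer. The geodesics through $z(I)$ and $z'(I')$ leave the class $K$ of $f(0)$ in the same direction. Hence they share a segment that starts in $K$ and ends outside it.

For all sufficiently small infinite $k$, the vertex $z(k)$ lies on this segment. Let $\kappa(k)$ be the last index in $I'$ such that $z'(\kappa(k))$ does not come after $z(k)$. The map $\kappa$ is definable and nondecreasing, and $f(k)\sim f'(\kappa(k))$. By Lemma 4, $k-l$ is finite iff $\kappa(k)-\kappa(l)$ is finite. Shrinking an interval twice, we obtain an infinite interval $J$ on which both $k$ and $\kappa(k)$ are generic over $R$.

Let $k\in J$. The chains $B(k-s)\cdots B(k+s)$ and $B'(\kappa(k)-s')\cdots B'(\kappa(k)+s')$, for finite $s,s'$, run along the common segment. Each is covered by the other when the other is long enough. By Lemma 7(b) for $d-1$, the two families have the same corners, in the same order. This has two consequences.

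1. We have $f(k)^{-1}f'(\kappa(k))=C(k,\kappa(k))$ for some $C(y,y')$ over $R$ of depth $<d$. Indeed, Lemma 7(b) joins $f(k)$ to a marked vertex of the second chain, which is finitely many factors away from $f'(\kappa(k))$.
2. For finite $s$ we have $|\kappa(k+us)-\kappa(k)-vs|\le1$. Indeed, $us$ iterations of $B$ and $vs$ iterations of $B'$ pass the same number of corners.

By saturation, finitely many expressions $C$ suffice in (1) for all $k\in J$. Fix a multiple $k$ of $u$ near the beginning of $J$. Colour each finite $s\ge0$ by an expression $C$ that works at $k+us$, together with the number $\kappa(k+us)-vs$. There are finitely many colours. So there are a colour $(C,k')$ and a finite $t\ge1$ such that both $s$ and $s+t$ have this colour for infinitely many $s$.

The identity
$$f(k+us)^{-1}f'(k'+vs)=C(k+us,\,k'+vs)\tag{$*$}$$
thus holds at both $s$ and $s+t$ for infinitely many $s$. Its left side satisfies a recurrence $W(s+t)=U(s)W(s)U'(s)$ with $U,U'$ of depth $<d$. Its right side satisfies this recurrence for infinitely many $s$, hence for all $s$ by Lemma 2(a). By induction in $M$, $(*)$ holds on a whole residue class modulo $t$. By Lemma 1, applied in $M$, it holds for all $s\in\mathbf Z$.

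Now take $s=-\min(k/u,\lfloor k'/v\rfloor)$. The indices $k+us$ and $k'+vs$ lie in $[0,k]$ and $[0,k']$, and one of them is finite. By $(*)$, both corresponding vertices lie in $K$. By Lemma 4, both indices are finite. Hence $e=k'-vk/u$ is finite.

Substituting $s=j-k/u$ in $(*)$ gives $f(uj)^{-1}f'(vj+e)=C(uj,vj+e)$. Multiply by the finitely many factors that lead from $f'(vj+e)$ to $f'(vj)$. The result is an expression $D(j)$ over $R$. ∎

**Lemma 6.** *Let $f$ be a line and $p\in\mathbf Z$.*

*(a) If $f(0)\not\sim f(p)$, then the geodesic between their classes leaves them along a germ of $f$ and a germ of $f_p$, respectively. Every class strictly between them contains some $f(k)$, and the geodesic crosses it along the two germs of $f_k$.*

*(b) If $f(0)\sim f(p)$, then $p$ is finite, or $f(p-j)\sim f(j)$ for all $j$.*

*Proof.* Call $k$ a *turn* if the two germs of $f_k$ coincide. By Lemma 4, every turn is at finite distance from a bad integer. At a turn $k$, Lemma 5 gives $f(k-j)\sim f(k+j)$ for all $j$. So reflection in $k$ preserves classes and germs, and it permutes the turns. Two turns at infinite distance would generate infinitely many turns at pairwise infinite distances. Hence all turns are at finite distance from one another.

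Consider an infinite interval with no turn at infinite distance from both ends. Subdivide it into finitely many infinite pieces, so that each bad integer in it is at finite distance from an endpoint of a piece. Each piece is straight after removing finitely many integers at its ends, and the inner subdivision points are not turns. Therefore the pieces line up on a geodesic. The classes at the two ends are distinct and satisfy the description in (a).

This settles the lemma unless there is a turn $k$ between $0$ and $p$ at infinite distance from both. In that case, replace the endpoint nearer to $k$ by its reflection in $k$, which has the same class and the same germs. The new interval contains no turn. If it is infinite, we obtain (a). Otherwise $p-2k$ is finite, and $f(p-j)\sim f(2k-j)\sim f(j)$ for all $j$. ∎

**Lemma 7.** *(a) The corners of a reduced chain of rank $d$ are distinct and lie in order on a geodesic.*

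*(b) Suppose that an inner corner $K$ of such a chain lies strictly between the first and last corners of a second one, and that both geodesics cross $K$ in the same two directions. Then $K$ is a corner of the second chain. If both chains are over $R$ and $x,x'\in K$ are marked vertices of the two chains, then $x^{-1}x'$ is the value of an expression over $R$ of depth $<d$.*

*Proof.* (a) By Lemma 6(a), the two directions at an inner corner are germs of the adjacent lines $f_p$ and $f'$. If they were equal, these lines would be parallel by Lemma 5.

(b) Suppose that $K$ is not a corner of the second chain. By Lemma 6(a), the two directions are then the germs of a single line based in $K$. By Lemma 5, both $f_p$ and $f'$ are parallel to this line, hence to each other. This contradicts reducedness.

So $K$ is an inner corner of both chains. Each of the two directions is a common germ of two lines, one from each chain, based at marked vertices. Lemma 5 at $j=0$ joins these two vertices as required. The other marked vertices in $K$ differ from them by one factor $g_r$. ∎

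### A.3 Normal Forms

**Lemma 8.** *Consider a chain of rank $d$ over $R$ whose syllables have a common speed. If it is not reduced, then it equals a chain over $R$ with fewer syllables, all of that speed. If $R\subseteq R_c$, this identity is certified.*

*Proof.* Suppose first that a syllable $L=\prod_{i<p}B(i)$ has both ends in one class. If $p$ is finite, write out the product. This is certified by the equation that fixes $p$. Otherwise, Lemmas 6(b) and 5 give $f(j)^{-1}f(p-j)=D(j)$ for all $j$, so $L=D(0)$. At $j=\lfloor p/2\rfloor$, which lies in $R_c$, the left side is $1$ or $B(j)$. This instance is certified by Lemma 2(a), and the instance $j=0$ is certified by Lemma 2(b).

Suppose next that the lines $f_p,f'$ of a part $LgL'$ are parallel. Their speeds are equal, so Lemma 5 gives $f'(j)=f(p+\varepsilon j)D(j)$ with $\varepsilon=\pm1$. If $p'$ is the bound of $L'$, then
$$LgL'=\Big(\prod_{i<p+\varepsilon p'}B(i)\Big)D(p').$$
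The instance $j=0$ reads $g=D(0)$, so Lemma 2 applies again. ∎

**Lemma 9 (Normal form).** *Every expression of depth at most $d$ over $R_c$ is certified equal to a reduced chain of rank $d$ over $R_c$.*

*Proof.* We use three laws, which PA proves for all values of the parameters.

- *Inversion:* $\big(\prod_{i<p}B(i)\big)^{-1}=\prod_{i<p}B(p-1-i)^{-1}$.
- *Unrolling* by a finite $t\ge1$: write $p=tp'+r$ with $p'\in R_c$ and $0\le r<t$. The loop becomes $\prod_{j<p'}\big(B(tj)\cdots B(tj+t-1)\big)$, followed by $r$ single factors.
- *Conjugation:* $\prod_{i<p}B(i)=C(0)\,\prod_{i<p}\big(C(i)^{-1}B(i)C(i+1)\big)\,C(p)^{-1}$.

By Lemma 2, we may also replace a factor $B(i)$ of depth $<d$ by another of depth $<d$ that has the same value for all $i$.

It suffices to turn a single loop $\prod_{i<p}B(i)$, with $B$ of depth $<d$, into a chain. We can then concatenate the chains, unroll their syllables to a common speed, and apply Lemma 8 until the result is reduced.

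Call an expression $B(j)$ over $R_c$ *prepared* if, at generic $j$, it is a chain of rank $d-1$ whose syllables have a common speed. By Lemma 10 for $d-1$, the choice of generic $j$ does not matter. For $d=1$, every word is prepared.

*Step 1: after unrolling, $B$ can be taken to be prepared.* Let $k$ be generic over $c$. By Lemma 9 for $d-1$, $B(k)$ equals a chain $N$ over $R_{(c,k)}$. Write its parameters as $P(c,k)/t$, with integer polynomials $P$ and a common finite $t$. Let $r$ be the residue of $k$ modulo $t$. Then each $P(c,tj+r)/t$ lies in $R_c[j]$.

Substituting $tj+r$ for $k$ thus gives an expression $N'(j)$ over $R_c$. It is a chain at generic $j$, and it equals $B(tj+r)$ for all $j$ by Lemma 2(a). So every generic $k$ lies in a residue class on which $B$ has this form. By saturation, finitely many such classes cover the generic elements, and hence all of $\mathbf Z$. After unrolling by a common modulus, $B(j)$ is a chain at generic $j$.

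Now unroll by a common multiple $t'$ of the speeds of its syllables. The bound of each syllable becomes a constant from $R_c$ plus an element of $t'R_c[j]$. Each syllable can therefore be unrolled to speed $t'$, uniformly in $j$.

*Step 2: cyclic reduction.* Consider the prepared expressions obtainable from $B$ by conjugation with $C$ of depth $<d$ over $R_c$ and by replacement. Choose one with the least number $m$ of syllables, and call it $B$ again.

If $m=0$, then $B$ has depth $<d-1$, so the loop equals an expression of depth $<d$. Otherwise, conjugate so that $B$ begins with its first syllable $L_1$. Let $k$ be generic. The chain $B(k)$ is reduced. If it were not, Lemma 8 for $d-1$ would shorten it over $R_c[k]$, and by Lemma 2(a) the shorter form would be valid for all $k$.

If $m\ge2$, the same argument applies to the conjugate $g_1(k)L_2(k)\cdots g_m(k)L_1(k+1)$. Hence $B(k)L_1(k+1)$ is reduced, and the loop is a syllable. The loop is also a syllable if $m=1$ and $B(k)L_1(k+1)$ is reduced.

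*Step 3: flattening.* In the remaining case, $d\ge2$ and $B(k)=\big(\prod_{l<q(k)}A(k,l)\big)g(k)$, with $A$ and $g$ of depth $<d-1$. Put
$$\varphi_k(l)=\prod_{i<k}B(i)\cdot\prod_{h<l}A(k,h).$$
For generic $k$, the maps $l\mapsto\varphi_k(q(k)+l)$ and $\varphi_{k+1}$ are parallel lines of rank $d-1$ and of equal speed. Lemma 5 for $d-1$ gives $\varepsilon=\pm1$ and $D(k,l)$ over $R_c$, of depth $<d-1$, such that
$$\varphi_{k+1}(l)=\varphi_k\big(q(k)+\varepsilon l\big)\,D(k,l).$$
After cancelling $\prod_{i<k}B(i)$, this is an identity of depth $<d$. It therefore holds for all $k$ and $l$. Applying it $t$ times, for a finite even $t$, gives
$$\varphi_{t(k+1)}(l)=\varphi_{tk}\big(l+S(k+1)-S(k)\big)\,D'(k,l),\qquad S(k)=\sum_{h<tk/2}\big(q(2h)+\varepsilon q(2h+1)\big),$$
with $D'$ of depth $<d-1$. The sum is a polynomial in $tk/2$ without constant term. Choose $t$ divisible enough that $S\in R_c[k]$.

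Put $\psi_k(l)=\varphi_{tk}(l-S(k))$. Then $\psi_{k+1}(l)=\psi_k(l)\,D'(k,l-S(k+1))$, and therefore
$$\prod_{i<tk}B(i)=\psi_k(S(k))=\prod_{l<S(k)}A(0,l)\cdot\prod_{h<k}D'\big(h,\,S(k)-S(h+1)\big).$$
The right side has depth $<d$, and the identity is certified by Lemma 2(b). Writing $p=tp'+r$, we find that the loop is certified equal to an expression of depth $<d$. ∎

*Proof (of H$_d$).* Let $E(x)$ have depth at most $d$. Call a polynomial *sound* if it satisfies (ii) provably in PA.

Suppose that $E(c)=1$ in $M$. By Lemma 9, $E(c)$ is certified equal to a reduced chain. By Lemma 7(a) this chain has no syllables, so it has depth $<d$. By Lemma 2(a) it is certified equal to $1$. Hence some sound polynomial vanishes at $c$.

Every consistent theory has an $\omega$-saturated model. So the theory consisting of PA, $E(c)=1$, and $q(c)\neq0$ for all sound $q$ is inconsistent. By compactness, there are sound $q_1,\dots,q_n$ such that PA proves $E(x)=1\rightarrow\bigvee_r q_r(x)=0$. Take $p_E=q_1\cdots q_n$. ∎

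**Lemma 10.** *Let $R\subseteq\mathbf Z$ be a finitely generated ring and $\sigma:R\to\mathbf Z$ an injective homomorphism. Applied to parameters, $\sigma$ maps chains of rank $d$ over $R$ to chains, and reduced chains to reduced chains.*

*Proof.* Extend $\sigma$ by sending an element generic over $R$ to one generic over $\sigma R$. The lemma for $d-1$ then shows that bodies are mapped to bodies.

Suppose that the image of a chain is not reduced. By Lemmas 5 and 6(b), it satisfies an identity $L=D$, or an identity $f(p+uj)^{-1}f'(vj)=D(j)$ for all $j$, with $D$ over $\sigma R$ of depth $<d$. By H$_d$, either identity amounts to polynomial equations in the parameters. It therefore pulls back along $\sigma$, and the original chain is not reduced. ∎

This completes the induction on $d$.

*Proof (Theorem 1).* Enumerate the proofs of PA until one establishes (i) and (ii) for $E$ and some polynomial. The search terminates by H$_d$. The result is correct because PA is sound and the Magnus map is injective. ∎

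### A.4 Fold Symbols

*Proof (Theorem 2).* Following first arguments decomposes each ground term uniquely into a leaf and a sequence of frames. Call the remaining arguments of these frames the *side arguments* of the term.

Let $\approx_0$ relate all terms. Let $t\approx_{r+1}t'$ mean that $t$ and $t'$ have the same leaf, the same sequence of constructors, and $\approx_r$-related side arguments. Then ${\approx_{r+1}}\subseteq{\approx_r}$.

We define product expressions $\Phi^r_\nu(x)$, starting with $\Phi^0_\nu=1$. To obtain $\Phi^{r+1}_\nu$, take fresh letters for the constructors and fresh letters $\mathsf n,\mathsf s,\#$. In the definition of $\nu$, replace a constant leaf by its letter and a leaf $\langle p\rangle$ by $\mathsf n\,\mathsf s^p$. Replace each frame $f(\square,\nu_1(p_1),\dots,\nu_s(p_s))$ by
$$f\;\Phi^r_{\nu_1}(p_1)\,\#\cdots\Phi^r_{\nu_s}(p_s)\,\#.$$
If $\nu(c)$ is defined, the fresh letters other than $\mathsf s$ occur only positively in $\Phi^{r+1}_\nu(c)$, so they do not cancel. The value determines their sequence and the group elements between them. By induction on $r$, on defined arguments,
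$$\Phi^r_\nu(c)=\Phi^r_{\nu'}(c')\iff\nu(c)\approx_r\nu'(c').$$

Theorem 1 gives a polynomial $p^r_{\nu\nu'}$ for this condition. Search for an $r$ such that, for all pairs $\nu,\nu'$, the polynomial $p^{r+1}_{\nu\nu'}$ lies in the ideal generated over $\mathbb Q$ by $p^0_{\nu\nu'},\dots,p^r_{\nu\nu'}$. Ideal membership is decidable, and such an $r$ exists by Hilbert's basis theorem.

For this $r$, the relation $\approx_r$ implies $\approx_{r+1}$ on the defined values of the system. The side arguments of defined values are again defined values. By induction on the height of terms, $\approx_r$ is equality on these values. So $p^r_{\nu\nu'}$ is the required polynomial. ∎

### A.5 Schemas

We execute schemas on ground terms, with a distinct constant for the initial content of each scalar and each array cell. The finitely many terms that arise in two runs can be given pairwise distinct integer values, and $b$ can then be chosen freely on them. So it suffices to compare final terms, for all choices of $b$ as a set of terms.

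Let $\omega$ choose an outcome for each occurrence of a test in the schemas $P$ and $Q$. Obtain $P_\omega$ and $Q_\omega$ by replacing each test with the chosen branch and saving its argument in a fresh scalar. A test inside a loop is saved before its outermost enclosing loop, which condition 3 permits. A scalar whose save is never executed keeps its own initial constant.

The *version* $(A,a,n)$ is the content of $A[a]$ after $n$ updates of that cell. By condition 2, every subterm headed by an update symbol is a version. Following its first arguments reveals $A$, $a$ and $n$. Let $t^\flat$ result from $t$ by replacing each maximal version with $\mathit{ver}_A(\langle a\rangle,s^n(0))$, where $\mathit{ver}_A$, $s$ and $0$ are fresh symbols.

The *history* of a cell is the sequence of its updates, each recorded as $(F,t_1^\flat,\dots,t_r^\flat)$. The *observations* of a run are all its histories and the $\flat$-values of its output scalars.

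**Lemma 11.** *$P$ and $Q$ are inequivalent at $c$ iff, for some $\omega$: (i) saved arguments with opposite outcomes have different $\flat$-values, and (ii) some observation differs between $P_\omega$ and $Q_\omega$.*

*Proof.* The final arrays and outputs determine the observations. Conversely, if two runs have the same histories, then their corresponding versions are equal terms, by induction on the time at which the first run creates them. So two runs have the same final arrays and outputs iff they have the same observations.

If (i) holds, then saved arguments with opposite outcomes are different terms, so some $b$ realizes $\omega$. Then (ii) gives inequivalence.

Now suppose that no $\omega$ satisfies both conditions, and fix $b$. Let $s^\sharp$ result from a $\flat$-value $s$ by putting back the versions of the run of $P$. Put $b'(s)=b(s^\sharp)$, and let $b'(s)$ be false if some required version does not exist. Run both schemas, deciding each test on $t$ by $b'(t^\flat)$. This does not change the run of $P$.

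The outcomes satisfy (i), so the observations agree. Hence corresponding versions agree, and $(t^\flat)^\sharp=t$ for each term $t$ tested by $Q$. So this run of $Q$ is its run under $b$, and the final results agree. ∎

Call a schema *scalar* if it is accumulating and has no tests or arrays.

**Lemma 12.** *For each $\omega$ and each array $A$, one can construct a scalar schema that computes, for both $P_\omega$ and $Q_\omega$, the final $\flat$-values of their scalars and the history of $A[a]$. Here $a$ is given by additional parameters.*

*Proof.* For a program point $\pi$, the statements executed before the current visit of $\pi$ are repeated by a schema $\mathit{pre}(\pi)$. To build it, descend from the root of the program to $\pi$. On entering the second half of $P_1;P_2$, emit $P_1$. On entering the body $P_0$ of a loop with index $i$, emit $\mathtt{for}\ i'<i\ \mathtt{do}\ P_0[i'/i]$. All copied indices are fresh, and the copy of a linear index is linear.

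Consider a read $A'[e]$ at $\pi$, and take a fresh scalar $w$. Insert $w:=0$, followed by $\mathit{pre}(\pi)$ with the following changes. Each update of $A'[e']$ becomes $\mathtt{if}\ e'=e\ \mathtt{then}\ w:=s(w)$, and all other assignments are deleted. Then replace the read by $\mathit{ver}_{A'}(\langle e\rangle,w)$. The scalar $w$ is local to the original loops and is assigned in place in the inserted ones.

Next replace each original update $A[e]:=F(A[e],\bar t)$ by $\mathtt{if}\ e=a\ \mathtt{then}\ h:=F(h,\bar t)$, with $h$ fresh, and delete the updates of other arrays. Each coordinate of $a$ is written as a difference of two new parameters. Finally, run the two schemas in sequence on disjoint copies of the scalars, with both copies starting from the same constants. ∎

**Lemma 13.** *Given a scalar schema with free integer variables $x$, one can compute a finite partition of their values into Presburger sets, called regions, and for each region a schema without guards that executes the same sequence of assignments. In the new schema:*

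1. *every loop makes at least one iteration whenever it is reached;*
2. *each iteration of a loop consists of whole iterations of one original loop;*
3. *bounds and numerals are integer polynomials in $x$, the indices, and finitely many rational affine forms in the linear variables of $x$, and these forms are integer-valued on the region.*

*Proof.* We use structural induction. We also maintain that, for some $\theta$, the regions depend on each non-linear variable $w$ only through $\min(w,\theta)$. For sequences and guards, intersect the partitions. Consider $\mathtt{for}\ i<q\ \mathtt{do}\ P_0$.

Suppose that $i$ is not linear. Fix the regions of $(x,0),\dots,(x,\theta)$ for $P_0$, and fix $\min(q,\theta+1)$. As $q$ has natural coefficients, this number depends on each variable $w$ only through $\min(w,\theta+1)$. Write out the first $\min(q,\theta)$ iterations. If $q>\theta$, follow them by a loop over $j<q-\theta$ with $i=\theta+j$.

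Suppose that $i$ is linear. Let $y$ be the linear variables of $x$, and fix the values $\min(w,\theta)$ of the others. By quantifier elimination, the regions of $P_0$ are Boolean combinations of congruences, conditions on $y$, and inequalities $ai\ge\lambda(y)$ with $a>0$.

Fix the conditions on $y$ and suitable residues of $y$. Each threshold $\lceil\lambda(y)/a\rceil$ is then a rational affine form. Fix the order of these thresholds, $0$ and $q$. They cut $[0,q)$ into intervals $[\alpha,\beta)$, on each of which the region of $(x,i)$ depends only on $i$ modulo some $t$. Take $t$ divisible also by all denominators of the affine forms used for $P_0$.

Fix $\alpha$ and $\beta$ modulo $t$, write $\beta-\alpha=tn+r$ with $0\le r<t$, and fix whether $n=0$. If $n\ge1$, emit a loop over $j<n$ whose body executes the iterations $\alpha+tj,\dots,\alpha+tj+t-1$. Then write out the last $r$ iterations. An affine form $\mu(y,\alpha+s+tj)$ equals $\mu(y,\alpha+s)$ plus an integer multiple of $j$, so property 3 is preserved. ∎

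**Lemma 14.** *On each nonempty region of Lemma 13, the final values of the scalars are defined values of symbols of a computable fold system. The arguments of these symbols are $x$ and the affine forms.*

*Proof.* Every statement of a loop body is now executed in every iteration, and the first executions occur in textual order. So, by condition 4, each scalar is of one of two kinds for each loop. Either the body assigns it only in place, or the first statement of the body that mentions it assigns it without reading it.

We define a right-hand side $\rho(\pi,v)$, of the form $\ell\cdot W$, for each program point $\pi$ and each scalar $v$. At the start it is the initial constant of $v$.

For an assignment $v:=t$ at $\pi$, introduce a symbol $\nu_{\pi,s}$ for each subterm $s$ of $t$. Its arguments are the integer variables in scope and the affine forms. Decompose $s$ into a leaf and frames. Let $W(\pi,s)$ be the sequence of these frames, with each side argument $s'$ replaced by a call to $\nu_{\pi,s'}$. Define $\nu_{\pi,s}$ as $\rho(\pi,u)\cdot W(\pi,s)$ if the leaf is a scalar $u$, and as the leaf followed by $W(\pi,s)$ otherwise. After the assignment, $v$ receives the right-hand side of $\nu_{\pi,t}$, and the other scalars keep theirs.

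Consider a loop over $i<q$ entered at $\pi$.

- If $v$ is of the first kind, let $U_v(i)$ be the product, in program order, of the sequences $W$ of the assignments to $v$ in the body, with inner loops written as $\prod$. At the head of the body, $v$ receives $\rho(\pi,v)\cdot\prod_{i'<i}U_v(i')$. After the loop it receives the same expression with bound $q$.
- If $v$ is of the second kind, its right-hand side at the head is arbitrary and is never used. After the loop, it receives its right-hand side from the end of the body, with $q-1$ substituted for $i$.

By induction on the execution, $\rho(\pi,v)$ evaluates to the current content of $v$, unless $v$ is of the second kind for an enclosing loop and has not yet been assigned in the current iteration. No negative bound is met, and every call refers to a subterm evaluated earlier. Hence all the values used are defined. Finally, introduce a symbol for the last right-hand side of each scalar. ∎

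*Proof (Theorem 3).* Call a set *open* if it is a finite union of sets of the form $\{x:\phi(x)\land p(x)\ne0\}$, with $\phi$ a Presburger formula and $p$ a polynomial. Open sets are effectively closed under finite unions and, by multiplying polynomials, under finite intersections.

They are also effectively closed under projection. Consider $\exists i\,\big(\phi(y,i)\land p(y,i)\ne0\big)$, where $p$ has degree $D$ in $i$. As in Lemma 13, partition the values of $y$ so that $\mathbb N$ is cut into intervals with affine left ends $\alpha(y)$, on each of which $\phi$ depends only on $i$ modulo $t$. A nonzero polynomial of degree at most $D$ has at most $D$ roots. So if there is a witness $i$, there is one of the form $\alpha(y)+s$ with $s<t(D+1)$. Substituting these finitely many candidates and clearing denominators gives an open set.

By Lemmas 13 and 14 and Theorem 2, the parameter values at which two final scalars of a scalar schema differ form a computable open set. By Lemmas 11 and 12, the set of $c$ at which $P$ and $Q$ are inequivalent is obtained from such sets by finite unions, finite intersections and projection of the cell $a$. It is therefore a computable open set, and its complement has the stated form.

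To decide equivalence under a Presburger formula, intersect this open set with the formula and project away all variables. ∎

*Proof (Proposition 1).* It is undecidable whether an equation $p=q$ between polynomials with natural coefficients has a solution in natural numbers [16].

The schemas $\mathtt{for}\ i<p\ \mathtt{do}\ v:=f(v)$ and $\mathtt{for}\ i<q\ \mathtt{do}\ v:=f(v)$ are equivalent at $c$ iff $p(c)=q(c)$. This proves the first claim. For the second, the schema
$$\mathtt{for}\ i<p+1\ \mathtt{do}\ \ \mathtt{for}\ j<q+1\ \mathtt{do}\ \ \mathtt{if}\ i=j\ \mathtt{then}\ v:=\langle0\rangle\ \mathtt{else}\ v:=\langle1\rangle$$
is equivalent to $v:=\langle1\rangle$ at every $c$ iff $p=q$ has no solution. ∎
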